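# Regret Decomposes Along Policy Nodes Only When the Nodes Are Markov

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual regret minimization places a learner at each decision point and bounds the overall regret by the local regrets. Banerjee and Kraemer proposed placing the learners at the far fewer nodes of a Dec-POMDP policy tree. Their bound is false in general. We ask when any such decomposition is valid, if the utilities fed to the learners may be designed freely. Earlier work gives sufficient conditions, and we prove a converse. Under two nondegeneracy assumptions, neither of which can be dropped, a valid decomposition exists if and only if the payoffs are those of an acyclic, fully observable Markov decision process whose states are the nodes. The decomposition is then unique up to one scale factor per node. For policy trees with arbitrary, changing rewards we need neither assumption. There, validity is equivalent to a rank-one condition on the dynamics that can be tested in polynomial time. Finally, in some Dec-POMDPs every system of regret counters, even an approximately valid one, is at least a constant fraction of the size of the per-history decomposition.

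**General Terms:** Algorithms, Theory

**Keywords:** Decentralized POMDPs, counterfactual regret, imperfect recall

## INTRODUCTION

Decentralized partially observable Markov decision processes (Dec-POMDPs) model teams whose members act on private observations. Optimal planning is intractable, so methods that improve a policy through local updates are attractive. Counterfactual regret minimization (CFR) [20] is such a method with a global guarantee: if the regret at every action-observation history vanishes, so does the regret against every policy. The number of histories, however, grows as $(|A_i||\Omega_i|)^T$. The REMIT algorithm of Banerjee and Kraemer [2] keeps regrets only at the nodes of a policy tree, whose number grows as $|\Omega_i|^T$, and Theorem 1 of [2] claims the same guarantee for it.

A stochastic policy tree forgets the agent's own actions, and we will see that a two-step example refutes the claim. One may hope that only the formula for node regret is at fault, since there are many ways to assign credit to a node. This leads to our question. *For which problems is there any assignment of credit under which vanishing node regrets imply vanishing overall regret?*

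Several sufficient conditions are known. Besides perfect recall [20], they include full observability [6], well-formed imperfect recall [13], and strategy sets built by composition rules [7, 8] or as belief graphs [5]. Other forms of forgetting give bounds with an error term [11, 13]. It is also known that CFR loses its guarantee under general imperfect recall [19], and recent work studies regret matching in that setting as a method for finding first-order optima [1, 17]. The closest converse that we know is Kuhn's [12], which ties perfect recall to the equivalence of mixed and behavioral strategies. That equivalence turns out to be too weak to give a regret decomposition. We know of no earlier condition that is both necessary and sufficient.

We show that, apart from degenerate cases, the construction of Even-Dar, Kakade and Mansour [6] for fully observable problems is the only one. From any valid credit assignment we recover an order on the nodes, transition probabilities and rewards, and we show that the credits were the action values of the resulting process. In particular, counterfactual regret is the only valid local regret under perfect recall. We then determine which Dec-POMDP dynamics admit a decomposition along the policy tree, and for which of them REMIT's own formula works. Last, we show that leaving the tree does not help in the worst case.

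## BACKGROUND

### Dec-POMDPs

A Dec-POMDP has a finite state set $S$, an initial distribution $b_0$, and finite action and observation sets $A_j,\Omega_j$ for each agent $j$. We assume $|A_j|\ge2$. Under joint action $a$, the system moves from $s$ to $s'$ and emits the joint observation $\omega$ with probability $P(s',\omega|s,a)$. We call these data the *dynamics*. At steps $t=0,\dots,T-1$ the team earns a reward $R_t(s,a)$.

We fix an agent $i$. The nodes of its *policy tree* are its observation sequences of length less than $T$. A stochastic tree labels each node with a distribution over $A_i$.

### Policies on Nodes and Regret

Our first two results do not need a tree. Let $N$ be a finite set of nodes with finite action sets $A_n$, where $|A_n|\ge2$. A *stochastic policy* $\sigma$ assigns a distribution $\sigma_n\in\Delta(A_n)$ to each node. Such policies have
$$D=\sum_n(|A_n|-1)$$
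free parameters. Let $\Pi$ be the set of pure policies. A *mixed policy* is a distribution $p\in\Delta(\Pi)$, and $p_\sigma$ denotes the product distribution of the $\sigma_n$. "Fully mixed" means that all probabilities are positive.

In each round the agent faces an *environment* $e$ from a finite set $E$. In a Dec-POMDP, $e$ specifies the teammates' policies and, if it may vary, the reward function. The payoff $u(\pi,e)$ extends linearly to mixed policies, and $u(\sigma,e)=u(p_\sigma,e)$. This covers every policy representation in which no node is visited twice. Write
$$x(\sigma)=(u(\sigma,e))_{e\in E},$$
and define $x(p)$ likewise. The map $x$ is affine in each $\sigma_n$. The *overall regret* of a sequence $(\sigma^t,e^t)$ is
$$R^\tau=\max_{\pi\in\Pi}\frac1\tau\sum_{t=1}^\tau\big(u(\pi,e^t)-u(\sigma^t,e^t)\big).$$

## VALID NODE DECOMPOSITIONS

A *credit rule* gives each node a utility vector $q_n(\sigma,e)\in\mathbb R^{A_n}$. We require only that it be bounded. It need not be continuous, linear in the payoffs, or related to them at all. The instantaneous and average *node regrets* are
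$$r_{n,a}=q_{n,a}-\sigma_n\cdot q_n,\qquad R^\tau(n)=\max_a\frac1\tau\sum_{t=1}^\tau r_{n,a}(\sigma^t,e^t).$$
Regret matching [9] at each node ensures $\limsup R^\tau(n)\le0$, whatever the rule. The rule is *valid* if, for every infinite sequence,
$$\limsup_\tau R^\tau(n)\le0\ \text{ for all }n\quad\Longrightarrow\quad\limsup_\tau R^\tau\le0 .$$
This asks for less than the bound proved for CFR and claimed for REMIT, which is
$$R^\tau\le\sum_n[R^\tau(n)]_+ .\tag{1}$$

We call the nodes *Markov* if the payoffs come from a Markov decision process (MDP) of the following kind. Its states are the nodes, in some linear order. It starts at $m$ with probability $c_m$, moves from $n$ under action $a$ to a later node $m$ with probability $K(m|n,a)$, and otherwise stops. Its visiting probabilities are therefore
$$\gamma_m(\sigma)=c_m+\sum_{n<m}\sum_a\gamma_n(\sigma)\,\sigma_{n,a}\,K(m|n,a).\tag{2}$$
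The environment may affect only its rewards $g_e$ and an additive constant:
$$u(\sigma,e)=u_0(e)+\sum_{n,a}\gamma_n(\sigma)\,\sigma_{n,a}\,g_e(n,a).\tag{3}$$
This MDP need not resemble the true process, and its order need not be the order of time.

We use two nondegeneracy assumptions.

- The problem is *balanced* if some fully mixed distribution over $E$ gives all policies the same payoff. This holds in a game with a fully mixed equilibrium, taking $E$ to be the others' pure policies. It also holds whenever $E$ is closed under negating the reward.
- The problem is *identifiable* if the Jacobian of $x$ has rank $D$ at some $\sigma$. Thus, near some policy, every change of policy shows in the payoffs.

For a vector $v$, let $|v|$ denote the sum of its coordinates. Our main result is the following (all proofs are in the appendix).

**Theorem 1.** *For a balanced and identifiable problem, the following are equivalent.*

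*(a) Some credit rule is valid.*

*(b) There are maps $\lambda_n:\Pi\to\mathbb R_+^{A_n}$, none identically zero and each extended linearly to mixed policies, such that the stochastic policy $\kappa(p)$ given by*
$$\kappa_n(p)=\lambda_n(p)/|\lambda_n(p)|$$
*satisfies $x(\kappa(p))=x(p)$ for every fully mixed $p$.*

*(c) The nodes are Markov.*

*If (c) holds, then the action values of the MDP form a credit rule that satisfies (1). This implication needs neither assumption.*

Condition (b) has the form of Kuhn's formula for converting mixed strategies to behavioral ones [12]. The last assertion is known [6, 10]. The new implications are (a) ⇒ (b) ⇒ (c). They show that a qualitative guarantee with no rate already forces an acyclic process, and hence a rule satisfying (1).

When a valid rule exists, there is essentially no freedom in choosing it.

**Theorem 2.** *In a balanced and identifiable problem, let $r$ and $r'$ be the instantaneous regrets of two valid rules. There are constants $s_n>0$ such that $r'_n(\sigma,e)=s_n\,r_n(\sigma,e)$ for every node $n$, environment $e$ and fully mixed $\sigma$.*

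For example, take the information sets of a player with perfect recall as nodes. Let chance and the other players be fully mixed, and let the environments pay $\pm1$ at a single leaf. This problem is balanced and identifiable, and CFR is valid for it. Theorem 2 thus characterizes counterfactual regret by its guarantee alone.

## REGRET DECOMPOSITION IN A POLICY TREE

A policy tree can have many more parameters than the payoffs reveal, so identifiability may fail. We can dispense with it by treating validity as a property of the dynamics. Let an environment be any pair consisting of stochastic trees for the teammates and rewards $R_t(s,a)\in[-1,1]$. A rule is *valid for all rewards* if it is valid for every finite set of such pairs. The per-history decomposition of CFR has this property for all dynamics.

REMIT's node regret (equation 4 of [2]) is the expected gain from switching to $a$ at $n$, conditional on reaching $n$:
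$$r_{n,a}(\sigma,e)=\frac{u(\sigma|_{n\to a},e)-u(\sigma,e)}{\Pr(n\mid\sigma,e)}.\tag{4}$$
At a node that $\sigma$ does not reach, we evaluate this gain under the belief that uniformly random own actions would give there. If no policy reaches the node, any belief may be used.

For a node $n$ of depth $t$, define a matrix $M_n$ as follows. Its rows are the agent's action sequences $\alpha\in A_i^t$. A column $h$ lists the teammates' first $t$ actions and observations, together with a state $s$. The entry $M_n(\alpha,h)$ is the probability, when the listed actions are executed, of observing $n$ and the observations in $h$ and ending in $s$.

**Theorem 3.** *Fix the dynamics and the horizon.*

*(a) Some credit rule on the policy tree is valid for all rewards if and only if $\operatorname{rank}M_n\le1$ for every node $n$.*

*(b) REMIT's rule is valid for all rewards if and only if, in addition, the law of the agent's observations under each fixed sequence of its actions does not depend on the teammates' policies. The rule then satisfies (1).*

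*(c) For rational dynamics given as a table, the rank condition can be decided in polynomial time, either for a given horizon or for all horizons at once.*

The rank condition says that, given its observations, the agent learns nothing from its own past actions. It holds when the observations reveal those actions, and when those actions affect only rewards. Both conditions of the theorem hold in transition-independent models [3] with a known initial state in which each agent observes its local state.

## REGRET DECOMPOSITION BEYOND THE TREE

When the rank condition fails, one might look for a small set of regrets that are not attached to nodes. To cover such attempts, define a *counter scheme* of size $m$. It has an arbitrary set of configurations $\theta$, each specifying a mixed policy with payoff $u(\theta,e)$. It also has a bounded vector of increments $r(\theta,e)\in\mathbb R^m$. We require Blackwell's condition [4], which is what lets a learner drive the average counters to the nonpositive orthant:
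$$\text{for each }w\in\mathbb R^m_+\text{ there is }\theta\text{ with }w\cdot r(\theta,e)\le0\text{ for all }e.\tag{5}$$
A credit rule is a counter scheme, since $\sigma_n\propto w_n$ gives $w_n\cdot r_n=0$. A scheme is *$\epsilon$-valid* if $\limsup R^\tau\le\epsilon$ on every sequence along which all average counters have nonpositive upper limits.

**Theorem 4.** *For all $A_i$ and $\Omega_i$ there is a two-agent Dec-POMDP with $|A_i|+1$ states, a fixed reward function, and total payoffs in $[-1,1]$, with the following property. At every horizon $T$, every scheme that is $\epsilon$-valid against the teammate's pure policies has size*
$$m\ \ge\ (1-2\epsilon^2)\,(|A_i|-1)\,(|A_i||\Omega_i|)^{T-1}-1 .$$

CFR uses at most $2|A_i|(|A_i||\Omega_i|)^{T-1}$ counters. Its size is therefore optimal up to a constant factor, even among schemes that tolerate an overall regret of $1/2$.

## EXAMPLES

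**REMIT's guarantee.** An agent with a single observation chooses a bit at each of two steps. The state stores the first bit, and the payoff is 1 if the bits agree and 0 otherwise. Teammates have no effect. At the uniform policy every node regret (4) is zero, so REMIT meets its termination condition at once. It returns value $1/2$, although the agent alone could obtain 1. Hence Theorems 1–3 of [2] fail as stated. The proof of Lemma 5 there identifies the belief at a child node after a particular action with the belief at that node under the current mixture.

**Dec-Tiger.** In the dynamics of [15], take the node "hear left" and the rows "listen" and "open left". Take the two columns in which the teammate listens and hears left, one for each state. These rows are $\frac12(0.7225,\,0.0225)$ and $\frac12(0.25,\,0.25)$. By Theorem 3, no rule on the tree is valid for all rewards when $T\ge2$.

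**Equivalence of mixed and stochastic policies is not enough.** Take two binary nodes with action probabilities $y,y'$, and four environments with payoffs $\pm(y+yy')$ and $\pm(y'+yy')$. This problem is balanced and identifiable. The two payoffs map the unit square bijectively onto the convex quadrilateral with vertices $(0,0),(1,0),(2,2),(0,1)$. So every mixed policy has an equivalent stochastic policy.

By (3), however, the derivative of $x$ at the last node of an MDP has a fixed direction. Here the derivatives are $(1+y',y')$ and $(y,1+y)$, and both change direction. No credit rule is valid.

**Both assumptions of Theorem 1 are needed.** Without balance, one pure policy may be optimal in every environment. Giving credit 1 to its actions and 0 to the others is then valid, whatever the remaining payoffs are.

Without identifiability, let the root offer payoff $1$, payoff $-1$, or an arbitrary continuation with values in $[-1,1]$, and let the environment choose the overall sign. The usual regret at the root alone then bounds the overall regret.

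In both cases the arbitrary part is generally not Markov. With binary actions, a Markov payoff has $O(|N|^2)$ parameters, while a general payoff has exponentially many.

## CONCLUSIONS

In balanced and identifiable problems, local regrets control the overall regret exactly when the nodes are the states of an acyclic MDP, and the local regrets must then be its advantages up to scale. For policy trees with arbitrary rewards, the agent's own actions must be uninformative given its observations. In the worst case, no system of counters improves on CFR by more than a constant factor.

These results concern guarantees over all sequences of play. They are consistent with the good self-play performance reported in [2]. We have not characterized validity for a single unbalanced game, nor shown that an approximately valid rule forces approximately Markov nodes.

## APPENDIX

## PROOF OF THEOREM 1

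We first turn a statement about sequences into an inequality for a single round. A similar use of duality appears in [14].

**Lemma 5.** *If a counter scheme is $\epsilon$-valid and $\eta>\epsilon$, there is a map $\lambda:\Pi\to\mathbb R^m_+$ with*
$$u(\pi,e)-u(\theta,e)\le\lambda(\pi)\cdot r(\theta,e)+\eta\qquad\text{for all }\pi,\theta,e.$$

**Proof:** Fix $\pi$. Let $C$ be the closed convex hull of the points $\big(r(\theta,e),\,u(\pi,e)-u(\theta,e)\big)$. It is compact.

Every $y\in C$ is the limit of the running averages of some sequence $y_1,y_2,\dots$ of these points. Indeed, we can always choose $y_{t+1}$ with $(y_{t+1}-y)\cdot\sum_{l\le t}(y_l-y)\le1$, and then $\|\sum_{l\le t}(y_l-y)\|^2=O(t)$.

By $\epsilon$-validity, $C$ is therefore disjoint from the closed convex set $\{(\rho,g):\rho\le0,\ g\ge\eta\}$. Strict separation gives $\lambda\ge0$ and $\mu\ge0$ with $\mu g-\lambda\cdot\rho<\mu\eta$ on $C$. If $\mu=0$, then $\lambda\cdot r(\theta,e)>0$ for all $\theta,e$, contrary to (5). Dividing by $\mu$ proves the lemma. □

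**(a) implies (b).** Apply Lemma 5 with $\epsilon=0$. Write the multipliers of node $n$ as $s_n^\eta\lambda_n^\eta(\pi)$, where $s^\eta_n\ge0$ and the nonnegative numbers $\lambda^\eta_{n,a}(\pi)$ sum to 1 over $(\pi,a)$. Averaging over $\pi$ gives
$$u(p,e)-u(\sigma,e)\le\sum_n s_n^\eta\,\lambda_n^\eta(p)\cdot r_n(\sigma,e)+\eta.\tag{6}$$
Pass to a sequence $\eta\to0$ along which each $\lambda_n^\eta$ converges, say to $\lambda_n$. By the normalization, $\lambda_n\ne0$.

For fully mixed $p$, put $\sigma_n=\lambda_n^\eta(p)/|\lambda_n^\eta(p)|$ in (6). The sum vanishes because $\sigma_n\cdot r_n=0$. In the limit, $u(p,e)\le u(\kappa(p),e)$ for all $e$. By balance, the two sides have the same average under a fully mixed distribution on $E$, so they are equal. This step did not use identifiability.

**(b) implies (c).** Let $\mathcal F$ be the space of functions of $\sigma$ spanned by $1$ and the payoffs $u(\cdot,e)$. Define
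$$z_n(\sigma)=\lambda_n(p_\sigma),\qquad\gamma_n(\sigma)=|z_n(\sigma)|.$$
These functions are nonnegative and affine in each node's distribution. Also $\gamma_n>0$ at fully mixed $\sigma$.

**Lemma 6.** *The space $\mathcal F$ has dimension $D+1$ and contains every $z_{n,a}$. Moreover $z_n(\sigma)=\gamma_n(\sigma)\sigma_n$, and $\gamma_n$ does not depend on $\sigma_n$.*

**Proof:** Let $X$ be the linear map $v\mapsto\sum_\pi v(\pi)x(\pi)$ on vectors $v\in\mathbb R^\Pi$ with $|v|=0$, and let $W$ be its range. Differentiating $x(\kappa(p))=x(p)$ gives
$$dx(\kappa(p))\circ d\kappa(p)=X.$$
Hence $\dim W\le D$. The differential of $x$ always has its range in $W$, so identifiability gives $\dim W=D$. Thus $\dim\mathcal F=D+1$, and $dx(\kappa(p))$ is a bijection onto $W$.

It follows that $d\kappa(p)$ has rank $D$ and kernel $\ker X$ at every fully mixed $p$. In particular, the image of $\kappa$ is an open set of stochastic policies.

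For $v\in\ker X$, the equation $d\kappa_n(p)v=0$ reads $\lambda_n(v)=|\lambda_n(v)|\,\kappa_n(p)$. Since $\kappa_n$ is not constant, $\lambda_n(v)=0$. So $\lambda_n(p)$ is an affine function of $x(p)$, and $z_{n,a}\in\mathcal F$.

If $\sigma=\kappa(p)$, then $x(p_\sigma)=x(p)$, and therefore $z_n(\sigma)=\lambda_n(p)=\gamma_n(\sigma)\sigma_n$. This polynomial identity holds on an open set, so it holds everywhere. If $\gamma_n$ varied along a line in $\Delta(A_n)$, some $\gamma_n\sigma_{n,a}$ would have degree two on that line. This is impossible because $z_{n,a}$ is affine there. □

Write $\partial_nf(\sigma)[v]$ for the derivative of $f$ when $\sigma_n$ moves in direction $v$, where $|v|=0$.

**Lemma 7.** *For every $f\in\mathcal F$, every fully mixed $\bar\sigma$ and every $\sigma$,*
$$f(\sigma)=f(\bar\sigma)+\sum_n\frac{\gamma_n(\sigma)}{\gamma_n(\bar\sigma)}\,\partial_nf(\bar\sigma)[\sigma_n-\bar\sigma_n].\tag{7}$$

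**Proof:** For $w\in\mathbb R^{A_n}$, the function $\gamma_n(\sigma)\,w\cdot(\sigma_n-\bar\sigma_n)$ lies in $\mathcal F$ by Lemma 6. At $\bar\sigma$ it has value 0 and differential $\gamma_n(\bar\sigma)\,w\cdot d\sigma_n$. So the map $f\mapsto(f(\bar\sigma),df(\bar\sigma))$ takes $\mathcal F$ onto a space of dimension $D+1$, and is therefore injective. Both sides of (7) lie in $\mathcal F$ and have the same image under this map. □

Fix a fully mixed $\bar\sigma$. Draw an edge $n\to m$ whenever $\partial_n\gamma_m(\bar\sigma)\ne0$.

**Lemma 8.** *This directed graph is acyclic.*

**Proof:** There are no loops, by Lemma 6. Suppose that $1\to2\to\dots\to k\to1$ is a shortest cycle. There are no other edges among its vertices, since such an edge would give a shorter cycle.

With indices modulo $k$, choose directions $v_j$ such that
$$L_j=\partial_j\gamma_{j+1}(\bar\sigma)[v_j]\,/\,\gamma_j(\bar\sigma)\ne0.$$
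For small $t_1,\dots,t_k$, set $\sigma_j=\bar\sigma_j+t_jv_j$ on the cycle and leave all other nodes unchanged. Equation (7) for $f=\gamma_{j+1}$ becomes
$$\gamma_{j+1}(\sigma)=\gamma_{j+1}(\bar\sigma)+L_jt_j\,\gamma_j(\sigma).$$
Substituting around the cycle gives
$$\gamma_1(\sigma)=G(t_2,\dots,t_k)+L_1\cdots L_k\,t_1\cdots t_k\,\gamma_1(\sigma)$$
for some polynomial $G$. Now $\gamma_1(\sigma)$ is positive and independent of $t_1$. When $t_2\cdots t_k\ne0$, the right side depends on $t_1$ and the left side does not, a contradiction. □

Number the nodes $1,\dots,|N|$ so that all edges go forward. By (7), $\gamma_m=\Gamma_m(z_1,\dots,z_{m-1})$ for an affine function $\Gamma_m$. As $\sigma$ varies, $(z_1,\dots,z_{m-1})$ ranges over exactly the polyhedron
$$\{z\ge0:\ |z_n|=\Gamma_n(z_1,\dots,z_{n-1})\text{ for all }n<m\}.$$
Indeed, any point of it is attained by choosing $\sigma_n\propto z_n$ successively, with $\sigma_n$ arbitrary when $z_n=0$.

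The function $\Gamma_m$ is nonnegative on this polyhedron. By the affine form of Farkas' lemma, it agrees there with $c_m+\sum_{n<m}\sum_aK(m|n,a)z_{n,a}$ for some $c_m\ge0$ and $K\ge0$. This is (2).

To obtain probabilities, replace each $\gamma_m$ by $\delta^m\gamma_m$. This multiplies $c_m$ by $\delta^m$ and $K(m|n,a)$ by $\delta^{m-n}$. For small $\delta>0$ we get $\sum_mc_m\le1$ and $\sum_mK(m|n,a)\le1$. Finally, (7) for $f=u(\cdot,e)$ has the form (3). So the nodes are Markov.

**(c) implies (1), and hence (a).** Define the action values backward along the order by
$$q_{n,a}=g_e(n,a)+\sum_mK(m|n,a)V_m,\qquad V_n=\sigma_n\cdot q_n.$$
Using (2) for $\pi$ gives the performance difference identity [10]:
$$\sum_n\gamma_n(\pi)\,r_{n,\pi(n)}(\sigma,e)=\sum_n\gamma_n(\pi)g_e(n,\pi(n))-\sum_mc_mV_m=u(\pi,e)-u(\sigma,e).$$
Averaging over rounds and using $0\le\gamma_n(\pi)\le1$ yields (1). □

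## PROOF OF THEOREM 2

Let $r$ be valid, and take $s_n^\eta$, $\lambda_n^\eta$, $\lambda_n$ and $\gamma_n$ from the preceding proof, before the rescaling by $\delta$. For fully mixed $\sigma$, define
$$r^*_{n,a}(\sigma,e)=\frac{u(\sigma|_{n\to a},e)-u(\sigma,e)}{\gamma_n(\sigma)}.$$
We first show that $r_n$ is a constant multiple of $r_n^*$.

Fix $e$ and a fully mixed $\sigma$. On the space $U=\{w:\sigma_n\cdot w_n=0\text{ for all }n\}$, define
$$(\Lambda w)(\pi)=\sum_n\lambda_n(\pi)\cdot w_n .$$
Define $\Lambda^\eta$ in the same way from $\lambda^\eta$, so that $\Lambda^\eta\to\Lambda$.

We claim that $w\in U$ and $\Lambda w\ge0$ imply $w=0$. The average of $\Lambda w$ under the fully mixed $p_\sigma$ is $\sum_n\gamma_n(\sigma)\,\sigma_n\cdot w_n=0$, so $\Lambda w=0$. Hence
$$\sum_n\gamma_n(\sigma')\,(\sigma'_n-\sigma_n)\cdot w_n=0\quad\text{for all }\sigma'.$$
Differentiating at $\sigma'=\sigma$ shows that each $w_n$ has equal coordinates. Since $\sigma_n\cdot w_n=0$, the claim follows.

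By (7), $(\Lambda r^*)(\pi)=u(\pi,e)-u(\sigma,e)$. With $w^\eta_n=s_n^\eta r_n(\sigma,e)$, inequality (6) therefore says
$$\Lambda^\eta w^\eta+\eta\ge\Lambda r^* .$$
If $w^\eta$ were unbounded, dividing by its norm along a subsequence would give a unit vector $w\in U$ with $\Lambda w\ge0$, contrary to the claim. So $w^\eta$ is bounded. Each of its limit points $w$ satisfies $\Lambda(w-r^*)\ge0$, and so equals $r^*$. Thus
$$s_n^\eta\,r_n(\sigma,e)\to r_n^*(\sigma,e)\quad\text{for all }e\text{ and all fully mixed }\sigma.$$
By identifiability, $r_n^*$ is nonzero somewhere. Hence $s_n^\eta$ has a finite positive limit, and $r_n$ is a positive constant multiple of $r_n^*$.

A second valid rule yields functions $\gamma'_n$ in the same way. Apply (7) to $f=\gamma'_n(\sigma)(\sigma_{n,a}-\bar\sigma_{n,a})$, which lies in $\mathcal F$ by Lemma 6. Only the term for node $n$ survives, and we get $\gamma'_n(\sigma)=\gamma_n(\sigma)\,\gamma'_n(\bar\sigma)/\gamma_n(\bar\sigma)$. So the two versions of $r_n^*$ differ by a positive constant factor. □

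## PROOF OF THEOREM 3

Let $\gamma_n(\alpha)$ be the probability of observing $n$ when the agent plays $\alpha$ and the teammates act uniformly at random. It is a fixed positive multiple of the row sum of $M_n$. So $\operatorname{rank}M_n\le1$ means that
$$M_n(\alpha,\cdot)=\gamma_n(\alpha)\,\mu_n$$
for some vector $\mu_n$.

Let $n'$ be a child of such a node. The row $M_{n'}(\alpha a,\cdot)$ is obtained from $M_n(\alpha,\cdot)$ by a linear map that depends only on $a$ and the last observation of $n'$. Hence
$$M_{n'}(\alpha a,\cdot)=\gamma_n(\alpha)\,v_a,\tag{8}$$
where $v_a$ depends on $n'$ and $a$ but not on $\alpha$.

**Sufficiency in (a).** Summing (8) over columns gives $\gamma_{n'}(\alpha a)=\gamma_n(\alpha)K(n'|n,a)$. Here $K(\cdot|n,a)$ is a distribution on the children of $n$, chosen arbitrarily if $M_n=0$. Start the resulting MDP at the root.

Write $\sigma(\alpha|n)$ for the product of the probabilities that $\sigma$ gives to the actions $\alpha$ along the path to $n$. The MDP visits $n$ with probability $\gamma_n(\sigma)=\sum_\alpha\sigma(\alpha|n)\gamma_n(\alpha)$.

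In any environment, the expected reward collected at $n$ is
$$\sum_{\alpha,a}\sigma(\alpha|n)\,\sigma_{n,a}\,\ell_{e,n,a}\big(M_n(\alpha,\cdot)\big),$$
where the linear functional $\ell_{e,n,a}$ accounts for the teammates' action probabilities and the reward. So (3) holds with $g_e(n,a)=\ell_{e,n,a}(\mu_n)$. The last assertion of Theorem 1 now applies.

**Necessity in (a).** Suppose that a rule is valid for all rewards, and let $n'$ be a node of least depth with $\operatorname{rank}M_{n'}\ge2$. It is not the root, whose matrix has one row. Let its parent $n$ have depth $t$.

By (8), there are a sequence $\alpha$ with $\gamma_n(\alpha)>0$ and actions $a,a'$ with $v_a,v_{a'}$ linearly independent. Choose a linear functional $\phi$ with $\phi(v_a)=1$ and $\phi(v_{a'})=-1$. Fix two distinct actions $c,c'\in A_i$.

Let $E$ consist of all pure policies of the teammates, paired with all rewards that equal $\pm1$ at one triple (step, state, joint action) and 0 elsewhere. This set is balanced. The implication (a) ⇒ (b) of Theorem 1, which did not use identifiability, gives a continuous map $\kappa$ on fully mixed policies that preserves every linear combination of the payoffs.

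We use three such combinations. In the first two the teammates act uniformly at random.

- $f_1$ is the expected number of departures from $\alpha$ in steps $0,\dots,t-1$, plus the probability that the action at step $t$ is neither $a$ nor $a'$.
- $f_2$ is the probability that the action at step $t$ is $a$.
- $f_3(\sigma)=\sum_m\sum_\beta\sigma(\beta|m)\,\sigma_{m,c}\,\phi(M_m(\beta,\cdot))$, where $m$ ranges over nodes of depth $t+1$ and $\beta$ over $A_i^{t+1}$.

To see that $f_3$ qualifies, it suffices to treat the case where $\phi$ reads a single column $h$. Let the teammates play the actions in $h$. At step $t+1$, let each of them play a designated action exactly when its observations match $h$. Pay 1 at that step for the state in $h$, the designated actions, and action $c$. The resulting payoff is $f_3$.

For $y\in[0,1]$, let
$$H(y)=\max\{f_3(p):\ p\in\Delta(\Pi),\ f_1(p)=0,\ f_2(p)=y\}.$$
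This function is concave and piecewise linear. Interpolating between maximizers at its breakpoints gives a continuous path $p(y)$ of maximizers. Let $p^\circ$ be uniform on $\Pi$, and put
$$\sigma^\delta(y)=\kappa\big((1-\delta)p(y)+\delta p^\circ\big).$$
This is a continuous path of stochastic trees. Along it, $(f_1,f_2,f_3)=(0,y,H(y))+O(\delta)$, uniformly in $y$.

With uniformly random teammates, each of these trees reaches $n$ with probability at least $\gamma_n(\alpha)-O(\delta)$. So the probability of $a$ at $n$ is $O(\delta)$ at $y=0$ and $1-O(\delta)$ at $y=1$. For small $\delta$ it equals $1/2$ at some $y$. Letting $\delta\to0$ along a subsequence, we obtain a tree $\sigma$ with
$$f_1(\sigma)=0,\qquad\sigma_{n,a}=\tfrac12,\qquad f_3(\sigma)=H(f_2(\sigma)).$$
Since $f_1(\sigma)=0$, this tree follows $\alpha$ on the path to $n$, and $\sigma_{n,a'}=1/2$. The contribution of $n'$ to $f_3(\sigma)$ is therefore $\gamma_n(\alpha)\,\sigma_{n',c}\,(\frac12-\frac12)=0$.

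Now draw a pure tree from $p_\sigma$. Reset its action at $n'$ to $c$ if its action at $n$ is $a$, and to $c'$ otherwise. This mixed policy has the same $f_1$ and $f_2$ as $\sigma$, and the same contributions to $f_3$ from nodes other than $n'$. Its contribution from $n'$ is $\gamma_n(\alpha)/2>0$. This contradicts the definition of $H$.

**Part (b).** Suppose both conditions hold. Then $\Pr(n|\sigma,e)=\gamma_n(\sigma)$. So at fully mixed $\sigma$ and nodes with $M_n\ne0$, the regret (4) equals the regret given by the action values of the MDP above. The belief at such a node does not depend on $\sigma$, so the equality extends to all $\sigma$ by continuity. Nodes with $M_n=0$ have weight zero in the performance difference identity. Hence (1) holds.

Conversely, the rank condition is necessary by (a). Suppose the second condition fails. Then there are a node $n$ of some depth $t$ and a sequence $\alpha$ for which two policies of the teammates give $n$ probabilities $\rho>\rho'$.

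Let the agent always use the uniform tree, and alternate between two environments. The first uses the first teammate policy and pays $+1$ if the agent plays a fixed action $c$ at step $t$. The second uses the other policy and pays $-1$ for the same event.

Node regrets at depths other than $t$ are zero. At depth $t$ they equal $\pm(\mathbf 1[a=c]-1/|A_i|)$ whatever the belief, so they cancel. The agent's payoffs cancel as well. But consider the pure tree that follows $\alpha$ and, among nodes of depth $t$, plays $c$ only at $n$. It earns $\rho-\rho'>0$ in every two rounds. So the rule is not valid.

**Part (c).** The rank condition is the family of identities
$$M_n(\alpha,h)M_n(\alpha',h')-M_n(\alpha,h')M_n(\alpha',h)=0.$$
Each factor is a coordinate of $b_0$ times a product of $|S|\times|S|$ matrices, one for each step. By taking tensor products, for each pair of final states the left side is computed by a weighted automaton with $2|S|^2$ states. A letter of its alphabet lists one step of $n,\alpha,\alpha',h,h'$, so the alphabet has polynomial size.

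We must test whether these automata vanish on all words of length less than $T$. As in [18], compute a basis for the span of the vectors reached by words of length at most $l$, for $l=0,1,\dots$. The span stops growing after at most $2|S|^2$ steps. This decides the condition in polynomial time for a given $T$, and also for all $T$. □

## PROOF OF THEOREM 4

Identify $A_i$ with $\mathbb Z_k$, and let $\zeta$ be a primitive complex $k$th root of unity. The states are $\mathbb Z_k$, starting from 0, and one absorbing state with no reward. The teammate has a single observation and two kinds of action. When the agent plays $a$ in state $s\in\mathbb Z_k$, they act as follows.

- Action $(c,\omega)\in\mathbb Z_k\times\Omega_i$ moves the state to $s+ac$, shows $\omega$ to the agent, and pays nothing.
- Action $(c,\xi)$, with $c\in\mathbb Z_k$ and $\xi\in\{\pm1,\pm\sqrt{-1}\}$, pays $\operatorname{Re}(\xi\zeta^{s+ac})$ and moves to the absorbing state.

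The payoff functions $u(\cdot,e)$ are closed under negation.

The pure trees form the group $\Pi=\mathbb Z_k^N$. For each path $n_0,\dots,n_{T-1}$ from the root to a leaf, and each $c\in\mathbb Z_k^T$ with $c_{T-1}\ne0$, define
$$\chi(\pi)=\zeta^{\sum_tc_t\pi(n_t)}.$$
These are $J=(k-1)(k|\Omega_i|)^{T-1}$ distinct characters of $\Pi$, so they are orthonormal under the uniform distribution. The real and imaginary parts of each are payoffs $u(\cdot,e)$.

Take $\eta>\epsilon$ and $\lambda$ from Lemma 5. Suppose that two mixed policies satisfy $\lambda(p)=\lambda(p')$. Condition (5), applied to this common vector, gives $\theta$ such that $u(p,e)$ and $u(p',e)$ are both at most $u(\theta,e)+\eta$ for all $e$. By closure under negation, both are within $\eta$ of $u(\theta,e)$. So they differ by at most $2\eta$.

Let $V\subseteq\mathbb R^\Pi$ be spanned by $1$ and the $m$ coordinates of $\lambda$. Every $\nu\perp V$ with $\|\nu\|_1=1$ equals $(p-p')/2$ for such a pair $p,p'$. By the duality of $\ell_1$ and $\ell_\infty$, each $u(\cdot,e)$ is within $\eta$ of $V$ in the maximum norm. Hence each $\chi$ has mean squared distance at most $2\eta^2$ from the complex span of $V$.

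We finish with the standard width bound for orthonormal systems [16]. The projection of each $\chi$ onto that span has squared norm at least $1-2\eta^2$. By Bessel's inequality, these squared norms sum to at most $\dim V\le m+1$. Thus $m+1\ge(1-2\eta^2)J$, and letting $\eta\to\epsilon$ completes the proof. □
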